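# A note on the bursts of a class of adaptive optimal identifiers under Gaussian excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bako proved that a class of identifiers minimizing an exponentially weighted loss has bounded error under bounded noise and uniform persistence of excitation. We show that uniform excitation cannot be relaxed to excitation in the mean for any loss in this class, and we determine the size of the failure. The regressors are centered stationary Gaussian, with nonsingular covariance and square-summable correlations. The noise is any fixed bounded sequence whose average magnitude stays away from zero. The largest error up to time $t$ is then almost surely within constant factors of a deterministic scale defined by a determinant. For white regressors, forgetting factor $\lambda$ and a loss growing like $|u|^p$, this scale is of order $(\log t)^{-1/(2p)}\exp\sqrt{(2/p)\log(1/\lambda)\log t}$.

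## 1. Introduction

Adaptive estimators discount old measurements in order to follow changes in a system. Their accuracy therefore depends on the richness of the recent data, and two kinds of guarantees are available. Deterministic ones bound the error at all times, provided that every window of a fixed length is informative. This is the persistence of excitation (PE) condition used for recursive least squares (RLS) [11,13]. Stochastic ones allow occasional poor windows and bound moments of the error [9,14]. Lack of excitation has long been known to cause bursts in adaptive systems [1].

Bako [5] extended the deterministic guarantee to a class of possibly nonsmooth and nonconvex losses. Under a generalized PE condition he derived an input-to-state stability (ISS) type bound, so that bounded noise gives bounded error. Gaussian regressors satisfy this PE condition in the mean, but not along their trajectories.

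This note determines what remains of the bound for such regressors. Under the assumptions of Section 2, the error is almost surely unbounded for every loss and every forgetting factor $\lambda\in(0,1)$. Our main result gives its running maximum up to constant factors (Theorem 1). The upper bound uses only the basic inequality of [5], so the lower bound shows that this inequality loses at most a constant factor here. We then show that white regressors give the smallest order of bursts, and express that order by an integral of the loss (Corollary 1). For band-limited regressors and losses of power growth, we identify the growth exponent through a Green capacity (Corollary 2).

The closest quantitative results concern small deviation probabilities. These are known for exponentially weighted sums of independent variables [3,6]. For dependent Gaussian sequences, polynomial weights are treated in [10], and the role of the Kolmogorov–Szegő condition appears in [4]. Such estimates measure how often excitation is poor. Here we must also show that poor excitation displaces every global minimizer, for a prescribed noise, and that this happens along almost every trajectory. We know of no earlier almost sure law of this precision, even for RLS.

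**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm, and $w$ always denotes a unit vector of $\mathbb R^n$. We write
$$L=\log(1/\lambda),\qquad \tau=\sqrt{\log t}\quad(t\ge3).$$
The constants $c,C>0$ may change from line to line. They depend on the problem data, but not on time, on $w$, or on the parameters $r,q$ below. The relation $F\asymp G$ means $cG\le F\le CG$ for all large $t$.

## 2. Estimation setting

As in [5], the data and the estimates satisfy
$$y_t=x_t^\top\theta^\circ+v_t,\qquad \hat\theta_t\in\operatorname*{arg\,min}_{\theta\in\mathbb R^n}V_t(\theta),$$
$$V_t(\theta)=\sum_{k=1}^t\lambda^{t-k}\psi(y_k-x_k^\top\theta)+\lambda^t\psi_0(\theta-\hat\theta_0),\tag{1}$$
with $\lambda\in(0,1)$. Throughout, each loss $\ell\in\{\psi,\psi_0\}$ is continuous, nonnegative, and has the four properties of [5]:

- **A1.** $\ell(u)=0$ if and only if $u=0$.
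- **A2.** $\ell(-u)=\ell(u)$.
- **A3.** $\ell(u-u')\ge\alpha_\ell\,\ell(u)-\ell(u')$ for some $\alpha_\ell>0$.
- **A4.** $\ell(u)\ge f_\ell(1/|r|)\,\ell(ru)$ for all $r\ne0$, where $f_\ell$ is of class $\mathcal K_\infty$ (an increasing homeomorphism of $[0,\infty)$).

We make two standing assumptions on the data.

- **B1.** $\{x_t\}_{t\in\mathbb Z}$ is a centered stationary Gaussian sequence. Its covariances $\Gamma_j=\mathbb E x_jx_0^\top$ satisfy $\Gamma_0\succ0$ and $\sum_j\|\Gamma_j\|^2<\infty$.
- **B2.** $\{v_t\}$ is deterministic, $\bar v=\sup_t|v_t|<\infty$, and $\liminf_t t^{-1}\sum_{s=1}^t|v_s|>0$.

By conditioning, B2 covers any bounded nonzero i.i.d. noise independent of the regressors. Under B1 we can write $w^\top\Gamma_jw=\int_{-\pi}^{\pi}e^{ij\omega}f_w(\omega)\,d\omega$, where the spectral density satisfies $c\le\int f_w\le C$ and $\int f_w^2\le C$.

The quantity to be studied is
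$$M_t=\max_{1\le s\le t}\|\eta_s\|,\qquad \eta_s=\hat\theta_s-\theta^\circ .$$

**Lemma 1.** *There are $0<a\le1\le b$ and $c_0\ge1$ such that, for $\ell\in\{\psi,\psi_0\}$ and all $r,u$,*
$$c_0^{-1}\min(|r|^a,|r|^b)\,\ell(u)\le\ell(ru)\le c_0\max(|r|^a,|r|^b)\,\ell(u).$$

*Proof.* By A4, $\ell(ru)\le m(|r|)\ell(u)$, where $m(r)=1/f_\ell(1/r)$ is increasing and tends to $0$ at $0$. Choose $\beta>1$ with $m(1/\beta)\le1/2$, and let $\beta^j\le|r|<\beta^{j+1}$. Iteration gives $\ell(ru)\le m(\beta)^{j+1}\ell(u)$ if $j\ge0$, and $\ell(ru)\le m(\beta)2^{j}\ell(u)$ if $j<0$. This proves the upper bound. Applying it to $(1/r,ru)$ gives the lower bound. ∎

In particular $\psi_0$ is coercive, so minimizers of (1) exist. Also, $\mathbb E\psi(x_t^\top\theta)$ lies between two $\mathcal K_\infty$ functions of $\|\theta\|$. Thus the PE condition of [5] holds in the mean, with horizon one.

We will use the basic inequality of [5], which follows from A2, A3 and $V_s(\hat\theta_s)\le V_s(\theta^\circ)$:
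$$\alpha_\psi\sum_{k=0}^{s-1}\lambda^k\psi(x_{s-k}^\top\eta_s)\le2V_s(\theta^\circ)\le C.\tag{2}$$

## 3. General burst analysis

We first introduce the scale of the bursts. For $k\ge0$, define $d_k=d_k(t)$ by letting $1/d_k$ be the smallest $u>0$ with $\tau\lambda^k\psi(u)=1$. Then $d_k$ decreases with $k$ and increases with $t$. Lemma 1 gives
$$c_0^{-1}\min(|d_ku|^a,|d_ku|^b)\le\tau\lambda^k\psi(u)\le c_0\max(|d_ku|^a,|d_ku|^b).\tag{3}$$
Taking $u=1$, we obtain
$$c\lambda^{k/a}\le d_k\le C\tau^{1/a}\lambda^{k/b}.\tag{4}$$

**Definition 1.** Let $S_m(w)$ be the covariance matrix of $(d_kw^\top x_{-k})_{0\le k<m}$, and put
$$\Delta_t(r,w)=\lim_{m\to\infty}\tfrac12\log\det\big(I+r^2S_m(w)\big),\qquad \Delta_t(r)=\min_w\Delta_t(r,w).$$
The *burst scale* $r_t$ is the positive solution of $\Delta_t(r_t)=\log t$.

Recall the Hadamard–Fischer inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. It shows that increasing $m$ by one adds a term between $0$ and $Cr^2d_m^2$. The limit is therefore continuous in $(r,w)$. It is positive, convex in $\log r$, and tends to $0$ with $r$, so it increases strictly to infinity. Hence $r_t$ is well defined.

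Moreover, $\Delta_t$ is nondecreasing in each $d_k$, because $\det(I+DTD)=\det(I+T^{1/2}D^2T^{1/2})$ for diagonal $D$ and $T\succeq0$.

**Lemma 2.** *The following hold for all large $t$.*

*(i) $c\tau\le\log r_t\le C\tau$.*

*(ii) $\Delta_t(qr,w)\ge\Delta_t(r,w)+c\tau\log q$ for all $w$, $q\ge1$ and $r\ge\sqrt{r_t}$.*

*(iii) There is a constant $A$ such that $K=\lceil A\tau\rceil$ satisfies $\lambda^Kr_t^{2b+1}\le1$ and*
$$\Delta_t(r,w)\le1+\tfrac12\log\det(I+r^2S_K(w))\qquad\text{for all } w\text{ and } r\le r_t^2.$$

*(iv) $r_s\asymp r_t$ uniformly for $t\le s\le2t$.*

*Proof.* Let $\sigma_k(w)^2$ be the conditional variance of $w^\top x_0$ given the $k$ preceding values of this scalar sequence. Then $\det S_m(w)=\prod_{k<m}d_k^2\sigma_k(w)^2$. For every $m$ it follows that
$$\sum_{k<m}\log\big(rd_k\sigma_k(w)\big)\le\Delta_t(r,w)\le\tfrac12\sum_{k\ge0}\log(1+Cr^2d_k^2).\tag{5}$$

The number $\sigma_k(w)^2$ is the minimum of $\int|P(e^{i\omega})|^2f_w$ over monic polynomials $P$ of degree $k$. The negative part of $\log|e^{i\omega}-z|$ is bounded in $L^2(d\omega)$ uniformly in $z\in\mathbb C$. Factoring $P$ and using Cauchy–Schwarz gives $\int f_w\log|P|\ge-Ck$. Jensen's inequality then gives $\sigma_k(w)\ge e^{-C(k+1)}$.

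By (4), the left side of (5) is thus at least $m\log r-Cm^2$. Optimizing over $m$, and using (4) on the right side, we get
$$\Delta_t(r,w)\ge c\log^2r\ \ (r\ge C),\qquad \Delta_t(r,w)\le C(1+\log r+\log\tau)^2\ \ (r\ge1).$$
These bounds prove (i). By convexity in $\log r$, they also give, for $q>1$ and $r\ge\sqrt{r_t}$,
$$\frac{\Delta_t(qr,w)-\Delta_t(r,w)}{\log q}\ge\frac{\Delta_t(r,w)-\Delta_t(1,w)}{\log r}\ge c\tau ,$$
which is (ii).

The truncation error in (iii) is at most $Cr_t^4\sum_{k\ge K}d_k^2$. So (iii) follows from (i) and (4) when $A$ is large.

Finally, let $t\le s\le2t$. By (3), $d_k(t)\le d_k(s)\le Cd_k(t)$, and hence $\Delta_t(r)\le\Delta_s(r)\le\Delta_t(Cr)$. Together with (ii), this gives $r_t/C\le r_s\le2r_t$. ∎

The next lemma relates determinants to probabilities. It is a covering argument of the kind used in [12].

**Lemma 3.** *Let $Y\in\mathbb R^N$ be centered Gaussian with covariance $\Sigma$, and let $\varepsilon,B>0$. There is $C$, depending only on $\varepsilon,B,a$, such that*
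$$\mathbb P(\|Y\|_\infty\le\varepsilon)\ge\frac{e^{-CN}}{\sqrt{\det(I+\Sigma)}},\qquad \mathbb P\Big(\sum_k|Y_k|^a\le BN\Big)\le\frac{e^{CN}}{\sqrt{\det(I+\Sigma)}}.$$

*Proof.* By Anderson's inequality [2], translating a symmetric convex set cannot increase its centered Gaussian measure. Tiling $\mathbb R^N$ by cubes of side $2\varepsilon$ therefore gives, for $\varphi\ge0$,
$$\mathbb E\prod_k\varphi(Y_k)\le\Big(\sum_{j\in\mathbb Z}\ \sup_{|u-2\varepsilon j|\le\varepsilon}\varphi(u)\Big)^N\,\mathbb P(\|Y\|_\infty\le\varepsilon).$$
Since $\mathbb Ee^{-\|Y\|^2/2}=\det(I+\Sigma)^{-1/2}$, the choice $\varphi(u)=e^{-u^2/2}$ proves the first claim. For the second, take $\varphi(u)=e^{-|u|^a}$ and $\varepsilon=1$. Then apply Markov's inequality and the bound $\mathbb P(\|Y\|_\infty\le1)\le e^{N/2}\,\mathbb Ee^{-\|Y\|^2/2}$. ∎

To produce a burst, the regressors will have to imitate the noise along a poorly excited direction. The following lemma shows that they can, even if the noise lies outside their frequency band.

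**Lemma 4.** *For each $\varepsilon>0$ there is $H<\infty$ with the following property. For every $w$ and every sequence $(u_k)_{k\ge0}$ with $|u_k|\le\bar v$, some finite linear combination $Z$ of the entries of $x_0,x_{-1},\dots$ satisfies*
$$\mathbb EZ^2\le H^2,\qquad\sum_{k\ge0}\lambda^k\psi(u_k-w^\top h_k)\le\varepsilon,\qquad\text{where }h_k=\mathbb E[Zx_{-k}].$$
*In particular $\|h_k\|\le H\|\Gamma_0\|^{1/2}$.*

*Proof.* Put $\beta=\lambda^{1/(2b)}$. Suppose that $\big(\beta^k(u_k-w^\top h_k)\big)_k$ has $\ell^2$ norm less than $\gamma\le1$. By Lemma 1, the sum in the statement is then at most $c_0\psi(1)\gamma^a\sum_k\lambda^{k/2}$. It thus suffices to make this norm small.

Fix $w$. We claim that the sequences $(\beta^kw^\top h_k)_k$ form a dense subspace of $\ell^2$ as $Z$ varies. If $(\xi_k)\in\ell^2$ is orthogonal to all of them, then $\sum_k\xi_k\beta^kw^\top x_{-k}$ is uncorrelated with every $Z$, and so it vanishes. Its variance is
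$$\int\Big|\sum_k\xi_k\beta^ke^{ik\omega}\Big|^2f_w(\omega)\,d\omega=0.$$
The power series $\sum_k\xi_k\beta^kz^k$ is analytic in $|z|<1/\beta$ and vanishes on an infinite subset of the unit circle. Hence $\xi=0$, which proves the claim.

For fixed $Z$, the norm above is continuous in $(w,u)$ for the product topology. The set of these pairs is compact, so finitely many variables $Z$ serve for all of them. ∎

**Theorem 1.** *Assume that $\psi,\psi_0$ are continuous and satisfy A1–A4, that $\lambda\in(0,1)$, and that B1–B2 hold. There are deterministic constants $c,C>0$ such that, almost surely, every sequence of minimizers of (1) satisfies*
$$c\,r_t\le\max_{1\le s\le t}\|\hat\theta_s-\theta^\circ\|\le C\,r_t\qquad\text{for all large }t.$$
*In particular, $\log M_t\asymp\sqrt{\log t}$.*

*Proof.* By Lemma 2(iv) and the monotonicity of $M_t$, it suffices to consider $t=2^j$. Along this sequence $e^{-c\tau}$ is summable. Let $K$ be as in Lemma 2(iii).

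Introduce auxiliary i.i.d. standard Gaussian vectors $\zeta_s\in\mathbb R^n$, independent of the regressors. By the Borel–Cantelli lemma, almost surely for all large $t$,
$$\|x_s\|\le\tau^2\quad\text{and}\quad\|\zeta_s\|\le\tau^2\qquad(1\le s\le t).\tag{6}$$
In each half of the proof, $q\ge1$ is a constant chosen last, and $t$ is then taken large.

*Upper bound.* Put $R=qr_t\le r_t^2$. We have $|u|^a\le1+\min(|u|^a,|u|^b)$. So (2) and (3) give, for $K\le s\le t$,
$$\sum_{k<K}|d_kx_{s-k}^\top\eta_s|^a\le K+C\tau\le CK.$$
Fix an $R^{-2}$-net of the unit sphere with at most $(3R^2)^n\le e^{C\tau}$ points. Suppose that (6) holds and $\|\eta_s\|\ge R$, and let $w$ be a net point nearest to $\eta_s/\|\eta_s\|$. By (4), $d_k\tau^2/R\le1$. Hence
$$\sum_{k<K}|Rd_kw^\top x_{s-k}|^a\le CK.$$
By Lemma 3 and Lemma 2(ii)–(iii), the probability that this holds for some $s$ and some net point is at most
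$$t\,e^{C\tau-\Delta_t(R)}\le e^{C\tau-c\tau\log q}\le e^{-\tau}$$
when $q$ is large. Almost surely, then, $\max_{K\le s\le t}\|\eta_s\|\le qr_t$ for all large dyadic $t$. This also implies $\|\eta_s\|\le s$ for all large $s$. The times $s<K$ therefore contribute at most $K+O(1)\le r_t$.

*Lower bound.* By B2, there is $\delta>0$ such that $\mathcal T=\{s:|v_s|\ge\delta\}$ has positive lower density. Put $\kappa=\inf_{|u|\ge\delta/2}\psi(u)$, which is positive by Lemma 1. Fix $\varepsilon\in(0,1/2]$ such that
$$\alpha_\psi^{-1}\big(\varepsilon+(A+1)c_0(2\varepsilon)^a\big)\le\kappa/2.\tag{7}$$
Now put $R=r_t/q\ge\sqrt{r_t}$, and choose $w$ with $\Delta_t(r_t,w)=\log t$. By Lemma 2(ii),
$$\Delta_t(R,w)\le\log t-c\tau\log q.\tag{8}$$

*Step 1: a family of rare events.* The vector
$$X_s=(x_{s-k}+R^{-2}\zeta_{s-k})_{0\le k<K}\in\mathbb R^{nK}$$
has a covariance $\Sigma\succeq R^{-4}I$ that does not depend on $s$. Let $\mathcal B$ be the symmetric set of all $z=(z_k)_{k<K}$ such that
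$$\|z\|_\infty\le\varepsilon,\qquad R\|z_0\|_\infty\le\varepsilon,\qquad Rd_k|w^\top z_k|\le\varepsilon\quad(k<K).$$
Apply Lemma 3 to these $nK+n+K$ linear forms of $X_s$. By Hadamard–Fischer and $d_k\le R$, the determinant in that lemma is at most
$$C^{nK}\,(CR^2)^n\,2^K\det(I+R^2S_K(w)).$$
Thus $\mathbb P(X_s\in\mathcal B)\ge e^{-C\tau-\Delta_t(R,w)}$.

For $s\in\mathcal T\cap[\sqrt t,t]$, apply Lemma 4 with $u_k=v_{s-k}$ for $k<s$ and $u_k=0$ otherwise. Write $h^{(s)}=(h_k)_{k<K}$ and define
$$\mathcal E_s=\{X_s\in h^{(s)}/R+\mathcal B\}.$$
Since $h^{(s)}=\mathbb E[ZX_0]$, the number $h^{(s)\top}\Sigma^{-1}h^{(s)}$ is the variance of an orthogonal projection of $Z$. It is therefore at most $H^2$. Averaging the shifted Gaussian density over $z$ and $-z$ gives $\mathbb P(\mathcal E_s)\ge e^{-H^2/(2R^2)}\,\mathbb P(X_s\in\mathcal B)$. By (8),
$$\mathbb P(\mathcal E_s)\ge t^{-1}e^{c\tau\log q-C\tau}.\tag{9}$$

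*Step 2: each event forces a burst.* Suppose that $\mathcal E_s$ and (6) hold. For some $z\in\mathcal B$,
$$Rx_{s-k}=h_k+Rz_k-\zeta_{s-k}/R\qquad(k<K).$$
In particular $\|x_s\|\le C/R$. We now evaluate $V_s$ at $\theta^\circ+Rw$.

For $k<K$, the residual at time $s-k$ equals $(v_{s-k}-w^\top h_k)-u_k'$, where $|d_ku_k'|\le\varepsilon+d_k\tau^2/R\le2\varepsilon$. By (3), $\lambda^k\psi(u'_k)\le c_0(2\varepsilon)^a/\tau$. By A2–A3, Lemma 4 and (7), these $K$ residuals contribute at most $\kappa/2$.

The older residuals are at most $\bar v+R\tau^2\le R^2$ in magnitude. They contribute at most $C\lambda^KR^{2b}\le C/r_t$. The prior term is at most $\lambda^{\sqrt t}e^{C\tau}$, by Lemma 1. Hence $V_s(\theta^\circ+Rw)<\kappa$ for large $t$.

Every minimizer of $V_s$ must then satisfy $\psi(v_s-x_s^\top\eta_s)<\kappa$, so that $|v_s-x_s^\top\eta_s|<\delta/2$. Since $|v_s|\ge\delta$, we obtain
$$\|\eta_s\|\ge\frac{\delta}{2\|x_s\|}\ge cR.$$

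*Step 3: one of the events occurs.* Say that $s$ and $s'$ conflict if $\|\Gamma_j\|>R^{-12}$ for some $j$ with $|j-(s-s')|<K$. By B1, at most $CR^{24}$ lags satisfy $\|\Gamma_j\|>R^{-12}$. Each time thus conflicts with at most $CKR^{24}$ others. A greedy selection gives a set $\mathcal S\subset\mathcal T\cap[\sqrt t,t]$ of at least $tR^{-25}$ times, no two of which conflict.

Take distinct $s,s'\in\mathcal S$. Their windows are disjoint, because $\|\Gamma_0\|>R^{-12}$. The covariance of $(X_s,X_{s'})$ differs from $\operatorname{diag}(\Sigma,\Sigma)\succeq R^{-4}I$ by at most $KR^{-12}\le R^{-11}$ in norm. The inverses of these two matrices then differ by at most $2R^{-3}$, and their log-determinants differ by at most $CKR^{-7}$.

On $\mathcal E_s\cap\mathcal E_{s'}$ we have $\|(X_s,X_{s'})\|^2\le CK$. Comparing the two Gaussian densities on this set gives
$$\mathbb P(\mathcal E_s\cap\mathcal E_{s'})\le(1+1/R)\,\mathbb P(\mathcal E_s)\,\mathbb P(\mathcal E_{s'}).$$
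Let $N$ count the events $\mathcal E_s$, $s\in\mathcal S$, that occur. By (9) and $R\le e^{C\tau}$, a large $q$ ensures $\mathbb EN\ge R$. Chebyshev's inequality yields
$$\mathbb P(N=0)\le\frac1{\mathbb EN}+\frac1R\le\frac2R\le2e^{-c\tau}.$$
The Borel–Cantelli lemma and Step 2 complete the proof. ∎

The scale $r_t$ depends neither on the noise nor on the prior.

The bursts are not forced by a lack of information in the data. The regressors are ergodic, so for some $m$ there are almost surely infinitely many blocks of $m$ consecutive samples with Gram matrix at least $I$. From the first such block on, least squares on the latest one has error at most $\sqrt m\,\bar v$.

We next evaluate $r_t$. For large $t$, define $r_t^*>1$ by
$$\int_1^{r_t^*}\log\big(\psi(u)\sqrt{\log t}\,\big)\,\frac{du}u=\log(1/\lambda)\,\log t.\tag{10}$$
By Lemma 1, the integrand is positive, the solution is unique, and $\log r_t^*\asymp\tau$. This scale involves neither the dimension nor the law of the regressors.

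**Corollary 1.** *Under the conditions of Theorem 1, almost surely $M_t\ge c\,r_t^*$ for all large $t$. If in addition*
$$\inf_w\int_{-\pi}^\pi\log f_w(\omega)\,d\omega>-\infty,\tag{11}$$
*then $M_t\asymp r_t^*$ almost surely.*

*Proof.* Let $m(u)$ be the number of $k\ge0$ with $1/d_k\le u$, that is, with $\tau\lambda^k\max_{[0,u]}\psi\ge1$. By Lemma 1,
$$m(u)=L^{-1}\log^+(\tau\psi(u))+O(1),$$
and $m(u)=0$ for $u<c\tau^{-1/a}$. Therefore
$$\sum_k\log^+(r_t^*d_k)=\int_0^{r_t^*}m(u)\frac{du}u=\log t+O(\tau).$$
By (4), $\sum_k\min\{1,(r_t^*d_k)^2\}=O(\tau)$. The upper bound in (5) now gives $\Delta_t(r_t^*)\le\log t+C\tau$. Hence $r_t^*\le Cr_t$, by Lemma 2(ii).

The Kolmogorov–Szegő formula [8] gives $\sigma_k(w)^2\ge2\pi\exp\big(\frac1{2\pi}\int\log f_w\big)$, which is at least $c$ under (11). The lower bound in (5), with $m=m(r_t^*)=O(\tau)$, then gives $\Delta_t(r_t^*)\ge\log t-C\tau$. Comparison with (8) shows that $r_t^*\ge r_t/q$ for a large constant $q$. Theorem 1 gives both claims. ∎

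Condition (11) holds for i.i.d. regressors. It also holds for finite impulse response (FIR) regressors $x_t=(\chi_t,\dots,\chi_{t-n+1})^\top$ whose input has a spectral density $f$ with $\int\log f>-\infty$. Indeed $f_w=|P_w|^2f$, where $P_w$ is the polynomial with coefficients $w$, and $\int\log|P_w|\ge-C$.

**Example 1.** Suppose that, for some $p>0$,
$$cu^p\le\psi(u)\le Cu^p\qquad(u\ge1).\tag{12}$$
Equation (10) becomes $\frac p2\log^2r_t^*+\log\tau\,\log r_t^*=L\tau^2+O(\tau)$. Hence $\log r_t^*=\tau\sqrt{2L/p}-p^{-1}\log\tau+O(1)$. Under (11), almost surely,
$$M_t\asymp(\log t)^{-1/(2p)}\exp\sqrt{\frac{2\log(1/\lambda)}p\,\log t}.$$
For RLS this is $(\log t)^{-1/4}e^{\sqrt{L\log t}}$. For the Huber and absolute value losses it is $(\log t)^{-1/2}e^{\sqrt{2L\log t}}$. These robust losses thus have asymptotically larger bursts than least squares.

Band-limited regressors violate (11). Let $E$ be a finite union of closed arcs of positive length in $\mathbb R/2\pi\mathbb Z$, and put
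$$g(\omega)=\frac12\log\Big(1+\frac{\sinh^2(L/p)}{\sin^2(\omega/2)}\Big),\qquad J(\mu)=\iint g(\omega-\omega')\,d\mu(\omega)\,d\mu(\omega').$$
Let $W$ be the minimum of $J$ over probability measures on $E$. It is attained, by weak compactness and lower semicontinuity.

With $\rho=\lambda^{1/p}$ we have $g(\omega)=\log\frac{|1-\rho^2e^{i\omega}|}{\rho|1-e^{i\omega}|}$. So $1/W$ is the Green capacity of $\{\rho e^{i\omega}:\omega\in E\}$ in the unit disc. Expanding the logarithms in Fourier series gives
$$J(\mu)=\frac Lp+\sum_{j\ge1}\frac{1-\rho^{2j}}j\,|\hat\mu_j|^2.\tag{13}$$

**Corollary 2.** *In addition to the conditions of Theorem 1, assume (12). Suppose that every $f_w$ vanishes outside $E$ and that $\inf_w\int_E\log f_w>-\infty$. Then, almost surely,*
$$\lim_{t\to\infty}\frac{\log M_t}{\sqrt{\log t}}=\sqrt{2W}.$$

*Proof.* The link between Green capacity and singular values is classical; see, e.g., [7]. We give a direct argument because we need uniformity in $w$.

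Taking $u=\rho^{-k}$ in (3) gives $c\rho^k\le d_k\le C\tau^{1/a}\rho^k$. Define $\Delta^\circ$ like $\Delta_t$, with $\rho^k$ in place of $d_k$. Then
$$\Delta^\circ(cr,w)\le\Delta_t(r,w)\le\Delta^\circ(C\tau^{1/a}r,w).$$
By Theorem 1 and Lemma 2(i), it suffices to prove that $\Delta^\circ(r,w)\sim(\log r)^2/(2W)$ as $r\to\infty$, uniformly in $w$.

The covariance operator of $(\rho^kw^\top x_{-k})_{k\ge0}$ is of trace class. Its nonzero eigenvalues are those of the kernel $(1-\rho^2e^{i(\omega-\omega')})^{-1}$ on $L^2(f_w\,d\omega)$. Fredholm's expansion and Cauchy's determinant formula give $e^{2\Delta^\circ(r,w)}=\sum_{m\ge0}r^{2m}Q_m$, where
$$Q_m=\frac{(1-\rho^2)^{-m}}{m!}\int_{E^m}\exp\Big(-\sum_{k\ne l}g(\omega_k-\omega_l)\Big)\prod_{k=1}^mf_w(\omega_k)\,d\omega_k .$$

Let $W_B$ be the minimal energy on $E$ for the continuous kernel $\min(g,B)$. By weak compactness and monotone convergence, $W_B\uparrow W$ as $B\to\infty$. The sum in the exponent is at least $m^2W_B-mB$. Hence $\log Q_m\le-W_Bm^2+O(m)$ for fixed $B$.

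Conversely, let $\mu$ be a probability measure on $E$ with bounded density $\varphi$. By assumption, $\int\log(f_w/\varphi)\,d\mu$ is bounded below uniformly in $w$. Jensen's inequality with respect to $\mu^{\otimes m}$ gives
$$\log Q_m\ge-J(\mu)m^2-O(m\log m).$$
Such measures have energies arbitrarily close to $W$. Indeed, a minimizing measure has no atoms. We restrict it to slightly shorter arcs and renormalize, which multiplies its energy by at most $1+o(1)$ since $g\ge0$. We then average it over small rotations. This gives a bounded density on $E$ and, by (13), does not increase the energy.

Thus $\log Q_m=-(W+o(1))m^2$ uniformly in $w$. Summing the series, whose exponent is largest near $m=(\log r)/W$, gives $2\Delta^\circ(r,w)\sim(\log r)^2/W$. ∎

**Example 2.** Corollary 2 applies to FIR regressors whose input has a flat spectrum on $E=[-\omega_0,\omega_0]$. For $\omega_0=\pi$, (13) gives $W=L/p$, in agreement with Example 1. For $\omega_0<\pi$, the minimizing measure is not uniform on the circle, so $W>L/p$. For $\omega_0\le\pi/2$ we have $W\ge g(2\omega_0)$. The burst exponent therefore tends to infinity as the band shrinks, although $\Gamma_0$ is nonsingular for every $\omega_0>0$.

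## 4. Conclusion

The bounded-error property of [5] does not extend from uniform excitation to excitation in the mean, for any loss satisfying A1–A4. Under the Gaussian assumption B1, every noise satisfying B2 produces bursts whose running maximum has the exact order $r_t$. The basic inequality of [5] already yields this order.

The results are asymptotic in time for fixed $\lambda$, and we have not estimated when the asymptotic regime begins. They also require noise independent of the regressors, so autoregressive and closed-loop data are not covered.
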